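\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\mathrm{low}}}

\title{A Short Proof of the Complexity Bound for High-Order Regularization with Sums-of-Squares Taylor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized Taylor model of order $p\ge3$ can be minimized by semidefinite programming once it has been made sum-of-squares (SoS) convex. Cartis and Zhu showed that an adaptive method built on such models finds an $\epsilon$-stationary point of a smooth nonconvex function in $\mathcal O(\epsilon^{-2})$ evaluations. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. It uses one explicit sum-of-squares certificate and one evaluation of the model along the negative gradient. It needs no estimate of the step length, and no case distinction on the curvature of the objective or the parity of $p$. The same argument gives a linear rate for strongly convex functions, and an example shows that the order $\epsilon^{-2}$ is sharp for this method.
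\end{abstract}

\section{Introduction}

This note concerns the smooth and possibly nonconvex problem
\[
\min_{x\in\R^n} f(x),
\]
where $f$ is bounded below and has a Lipschitz continuous derivative of order $p\ge3$. The aim is to reach an iterate with $\|\nabla f(x_k)\|\le\epsilon$ in few evaluations of $f$ and its derivatives. Adaptive regularization methods compute their steps from the Taylor polynomial
\[
T_p(x_k,s):=f(x_k)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x_k)[s]^j,
\]
to which they add a multiple of $\|s\|^{p+1}$. They need $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations \cite{BGMST}, which is optimal \cite{CDHS}, but their sub-problems are in general nonconvex.

Ahmadi, Chaudhry and Zhang \cite{ACZ} made the sub-problem a semidefinite program, by shifting the Hessian and regularizing until the model is SoS-convex. Cartis and Zhu \cite{CZ} placed this model in an adaptive scheme. Their main result \cite[Theorem 4.6]{CZ} is an $\mathcal O(\epsilon^{-2})$ evaluation bound for nonconvex $f$. Its proof imports from \cite{ACZ} an interior point of the cone of SoS-convex polynomials, obtained there by an induction on Gram matrices. It then bounds the regularization parameter, separately for odd and even $p$. Finally it bounds the step length and the decrease in $f$ in three curvature regimes, again distinguishing the parities.

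We prove the same theorem (Theorem \ref{thm:main}) from Taylor's formula and elementary algebra. There are two simplifications.
\begin{enumerate}
\item We never estimate the step. Comparing it with a point on the steepest descent ray gives a single inequality (Lemma \ref{lem:cauchy}). This inequality bounds both the regularization parameter and the decrease in $f$, in all regimes and for both parities.
\item Two explicit identities (Lemma \ref{lem:sos}) replace the result on the interior of the SoS-convex cone.
\end{enumerate}
The constants come out explicitly, and the Hessian perturbation $\delta=\epsilon^a$ may have any $a\in[0,1]$, where \cite{CZ} takes $a\in[0,\frac12]$.

Section \ref{sec:model} recalls the method. Section \ref{sec:sigma} bounds the regularization parameter, and Section \ref{sec:complexity} deduces the theorem. The strongly convex case (Section \ref{sec:convex}) and the sharpness example (Section \ref{sec:example}) are supplements that the proof does not use.

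The ingredients have well-known origins. Comparison along the negative gradient is the Cauchy point argument of trust-region theory \cite{CGTbook}. Cartis, Gould and Toint \cite{ARC} used it to prove an $\mathcal O(\epsilon^{-2})$ bound for cubic regularization; theirs is the argument closest to ours, and we count unsuccessful iterations as they do. The rescaling in Corollary \ref{cor:sos} is taken from \cite[Lemma 3]{ACZ}. Lemma \ref{lem:sos} combines diagonal dominance, as in \cite{AM}, with a factorization of the kind used by Hurwitz \cite{Hur}; see \cite{LN} for a related domination of monomials by extreme powers. Among later works, ter Voert and de Klerk \cite{VK} extend \cite{ACZ} to constrained problems using the same interior point, Cai et al.\ \cite{CZCZ} prove an $\mathcal O(\epsilon^{-2})$ bound for a different third-order method, and \cite{CZ26,ZC26} obtain exact SoS relaxations without convexifying the model. We know of no proof of Theorem \ref{thm:main} other than that in \cite{CZ}.

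\section{The SoS Taylor Model and the Adaptive Algorithm}
\label{sec:model}

Write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $\lambda_k=\lambda_{\min}[H_k]$. Vectors carry the Euclidean norm. For a tensor, $\|T\|$ is the maximum of $|T[v_1,\dots,v_j]|$ over unit vectors, so it bounds every entry of $T$. Let $q\ge4$ be the smallest even integer greater than $p$; it is called $p'$ in \cite{CZ}.

\begin{tcolorbox}[title=The model of \cite{CZ}]
Given $\epsilon\in(0,1)$ and $\delta=\epsilon^a$ with $a\in[0,1]$, set
\begin{equation}\label{eq:model}
m_k(s;\sigma):=T_p(x_k,s)+\frac{\mu_k}2\|s\|^2+\frac\sigma q\|s\|^q,
\qquad
\mu_k:=\begin{cases}
0&\text{if }\lambda_k\ge\delta,\\
\delta&\text{if }0<\lambda_k<\delta,\\
\delta-\lambda_k&\text{if }\lambda_k\le0.
\end{cases}
\end{equation}
\end{tcolorbox}

\begin{definition}\textbf{(SoS and SoS-convex)}
A real polynomial is SoS if it is a sum of squares of real polynomials. A polynomial $h(s)$ is SoS-convex if $y^T\nabla^2h(s)y$ is SoS in $(s,y)$.\footnote{Equivalently, $\nabla^2h=V^TV$ for a polynomial matrix $V(s)$: the polynomials being squared must be linear forms in $y$, and their coefficients are the rows of $V$.}
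\end{definition}

Sums, products and nonnegative multiples of SoS polynomials are SoS, and rescaling the variables preserves the property.

\begin{tcolorbox}[breakable,title=Algorithm 1: the method AR$p$+SoS of \cite{CZ}]
Choose $x_0\in\R^n$, $\sigma_{\min}>0$, $\eta\in(0,1)$ and $\gamma_1>1>\gamma_2>0$. Set $\sigma_0^r=\sigma_{\min}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Stop if $\|g_k\|\le\epsilon$.
\item Let $\bar\sigma_k:=\inf\{\sigma\ge0: m_k(\cdot\,;\sigma)\text{ is SoS-convex}\}$ and $\sigma_k:=\max\{\bar\sigma_k,\sigma_k^r\}$. Let $s_k$ be a global minimizer of $m_k(\cdot\,;\sigma_k)$.
\item Compute $D_k:=f(x_k)-T_p(x_k,s_k)$ and $\rho_k:=\big(f(x_k)-f(x_k+s_k)\big)/D_k$.
\item If $\rho_k>\eta$, the iteration is \emph{successful}: set $x_{k+1}=x_k+s_k$ and $\sigma_{k+1}^r=\max\{\gamma_2\sigma_k,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma^r_{k+1}=\gamma_1\sigma_k$.
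\end{enumerate}
\end{tcolorbox}

Every step is well defined. Corollary \ref{cor:sos} shows that $\bar\sigma_k$ is finite, the minimizer $s_k$ exists because $\sigma_k>0$ and $q>p$, and Lemma \ref{lem:cauchy} shows that $D_k>0$.

\section{Bounding the Regularization Parameter}
\label{sec:sigma}

The following assumptions are in force throughout. They are those of \cite{CZ}, except that we do not need the gradients to be bounded.

\begin{assumption}\label{as:lip}
The function $f$ is $p$ times continuously differentiable, $f\ge\flow$, and there is $L>0$ with $\|\nabla^pf(x)-\nabla^pf(y)\|\le(p-1)!\,L\|x-y\|$ for all $x,y\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:bdd}
There are constants $\Lambda_2,\dots,\Lambda_p$ with $\|\nabla^jf(x_k)\|\le\Lambda_j$ for $2\le j\le p$ and all iterates $x_k$.
\end{assumption}

By Taylor's formula with integral remainder and Assumption \ref{as:lip},
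\begin{equation}\label{eq:taylor}
f(x+s)-T_p(x,s)\le L\|s\|^{p+1}\int_0^1\xi(1-\xi)^{p-1}\,d\xi=\frac{L\|s\|^{p+1}}{p(p+1)}\le\frac Lq\|s\|^{p+1}.
\end{equation}

Fix any $N\ge0$ such that the algorithm does not stop at iterations $0,\dots,N-1$. Unless stated otherwise, $k$ denotes one of these iterations. Step 1 and \eqref{eq:model} give
\begin{equation}\label{eq:facts}
\|g_k\|\ge\epsilon,\qquad H_k+\mu_kI\succeq\epsilon I,\qquad 0\le\mu_k\le1+\Lambda_2\qquad(0\le k<N).
\end{equation}
Apart from $0<\epsilon\le1$, this is all that the proof uses about $\epsilon$, $\delta$ and $\mu_k$. Define two constants, a length and a threshold by
\begin{equation}\label{eq:const}
\Lambda:=1+\sum_{j=2}^pn^j\Lambda_j,\qquad
\kappa:=\max\Big\{4\Lambda,\ \frac L{1-\eta},\ \sigma_{\min}\Big\},\qquad
\tau:=\frac\epsilon\kappa,\qquad
\sigma_*:=\frac{\epsilon}{\tau^{q-1}}.
\end{equation}
Then $\tau\le1$, $\Lambda\tau\le\epsilon/4$ and $\sigma_*\ge\kappa\ge\sigma_{\min}$. We show that $\sigma_*$ is large enough both to make the model SoS-convex and to make the iteration successful.

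\subsection{The Bound on $\bar\sigma_k$}

\begin{lemma}\label{lem:sos}\textbf{(An SoS certificate)}
Let $d\ge1$ be an integer and $W:=(1+\|s\|^{2d})\|y\|^2$. For every monomial $w=s^\beta y_iy_j$ with $|\beta|\le2d$, both $W+w$ and $W-w$ are SoS.
\end{lemma}

\begin{proof}
Write $w=v_1v_2$, where each factor is a coordinate of $y$ times a monomial in $s$ of degree at most $d$. Since
\[
2(W\pm w)=(v_1\pm v_2)^2+(W-v_1^2)+(W-v_2^2),
\]
it suffices to show that $W-v^2$ is SoS for such a factor $v$. Let $b\le d$ be its degree in $s$, and put $z=\|s\|^2$. Then
\[
W-v^2=\big(z^b\|y\|^2-v^2\big)+z^{d-b}\|y\|^2+(1-z^b)(1-z^{d-b})\|y\|^2 .
\]
Multiplying out $z^b\|y\|^2$ gives a sum of squared monomials, one of which is $v^2$, so the first term is SoS. The second is a product of SoS polynomials. So is the third, because $(1-z^b)(1-z^{d-b})=(1-z)^2\big(\sum_{0\le l<b}z^l\big)\big(\sum_{0\le l<d-b}z^l\big)$.
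\end{proof}

\begin{corollary}\label{cor:sos}\textbf{(Upper bound for $\bar\sigma_k$)}
We have $\bar\sigma_k\le\sigma_*$.
\end{corollary}

\begin{proof}
Take $2d=q-2$ in Lemma \ref{lem:sos}. As $\sigma_*\tau^{q-2}=\kappa$, the Hessian of $m_k(\cdot\,;\sigma_*)$ at the point $\tau s$ has the quadratic form
\[
y^T(H_k+\mu_kI)y+\kappa\|s\|^{q-2}\|y\|^2+\kappa(q-2)\|s\|^{q-4}(s^Ty)^2+\sum_{j=3}^p\frac{\tau^{j-2}}{(j-2)!}\nabla^jf(x_k)[s]^{j-2}[y]^2 .
\]
By \eqref{eq:facts} and $\kappa\ge\epsilon$, the first three terms add up to $\epsilon W$ plus an SoS polynomial. Expanded entry by entry, the last sum is a combination $\sum_i\alpha_iw_i$ of monomials as in Lemma \ref{lem:sos}, with $\sum_i|\alpha_i|\le\tau\sum_{j=3}^pn^j\Lambda_j\le\epsilon$. Hence
\[
\epsilon W+\sum_i\alpha_iw_i=\Big(\epsilon-\sum_i|\alpha_i|\Big)W+\sum_i|\alpha_i|\big(W+\operatorname{sign}(\alpha_i)\,w_i\big)
\]
is SoS. Replacing $s$ by $s/\tau$ shows that $m_k(\cdot\,;\sigma_*)$ is SoS-convex.
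\end{proof}

\subsection{The Bound on $\sigma_k^r$}

\begin{lemma}\label{lem:cauchy}\textbf{(Predicted decrease)}
If $0<t\le\tau$ and $\sigma_kt^{q-1}\le\epsilon$, then
\begin{equation}\label{eq:cauchy}
D_k\ge\frac{\epsilon t}2+\frac{\sigma_k}q\|s_k\|^q .
\end{equation}
\end{lemma}

\begin{proof}
Evaluate the model at $-tg_k/\|g_k\|$. Since $t\le1$ and $\mu_k\le1+\Lambda_2$, the terms of degrees $2$ to $p$ contribute at most $\Lambda t^2\le\epsilon t/4$. The term of degree $q$ contributes $\sigma_kt^q/q\le\epsilon t/4$. As $s_k$ minimizes the model and $\mu_k\ge0$,
\[
-D_k+\frac{\sigma_k}q\|s_k\|^q\le m_k(s_k;\sigma_k)-f(x_k)\le-t\|g_k\|+\frac{\epsilon t}4+\frac{\epsilon t}4\le-\frac{\epsilon t}2.\qedhere
\]
\end{proof}

Keeping both terms in \eqref{eq:cauchy} is what makes an estimate of $\|s_k\|$ unnecessary. For large $\sigma_k$, the first term dominates the Taylor error of a short step and the second dominates that of a long step.

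\begin{tcolorbox}
\begin{theorem}\label{thm:sigma}\textbf{(Uniform upper bound for $\sigma_k$)}
We have $\sigma_k\le\gamma_1\sigma_*$ for $k<N$, and $\sigma_k^r\le\gamma_1\sigma_*$ for $k\le N$.
\end{theorem}
\end{tcolorbox}

\begin{proof}
We first show that an iteration with $\sigma_k\ge\sigma_*$ is successful. Define $t\in(0,\tau]$ by $\sigma_kt^{q-1}=\epsilon$, and put $\zeta=\|s_k\|/t$. We have $1+\zeta^q>\zeta^{p+1}$ because $q\ge p+1$, and $t^p\le\tau=\epsilon/\kappa$. So \eqref{eq:cauchy} gives
\[
D_k\ge\frac{\epsilon t}q(1+\zeta^q)>\frac{\epsilon t}q\zeta^{p+1}=\frac{\epsilon}{q\,t^p}\|s_k\|^{p+1}\ge\frac\kappa q\|s_k\|^{p+1}.
\]
By \eqref{eq:taylor},
\[
1-\rho_k=\frac{f(x_k+s_k)-T_p(x_k,s_k)}{D_k}<\frac L\kappa\le1-\eta,
\]
as claimed.

Now use induction, starting from $\sigma_0^r=\sigma_{\min}\le\sigma_*$. If $\sigma_k^r\le\gamma_1\sigma_*$, then $\sigma_k\le\gamma_1\sigma_*$ by Corollary \ref{cor:sos}. A success gives $\sigma^r_{k+1}=\max\{\gamma_2\sigma_k,\sigma_{\min}\}\le\gamma_1\sigma_*$. A failure requires $\sigma_k<\sigma_*$, and so gives $\sigma_{k+1}^r=\gamma_1\sigma_k<\gamma_1\sigma_*$.
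\end{proof}

\section{Complexity Analysis}
\label{sec:complexity}

\subsection{Objective Decrease in Successful Iterations}

By Theorem \ref{thm:sigma}, the value $t=\tau/\gamma_1$ satisfies $\sigma_kt^{q-1}\le\gamma_1^{2-q}\epsilon\le\epsilon$. Lemma \ref{lem:cauchy} therefore gives $D_k\ge\epsilon\tau/(2\gamma_1)$, and every successful iteration satisfies
\begin{equation}\label{eq:decrease}
f(x_k)-f(x_{k+1})>\eta D_k\ge\frac{\epsilon^2}{\kappa_s},\qquad\text{where}\quad\kappa_s:=\frac{2\gamma_1\kappa}\eta .
\end{equation}

\subsection{The Overall Bound}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}\textbf{(Complexity of Algorithm 1; \cite[Theorem 4.6]{CZ})}
Let $p\ge3$ and let Assumptions \ref{as:lip} and \ref{as:bdd} hold. For every $\epsilon\in(0,1)$ and $a\in[0,1]$, Algorithm 1 reaches an iterate with $\|g_k\|\le\epsilon$ after at most
\[
\bar\kappa_s\frac{f(x_0)-\flow}{\epsilon^2}+\kappa_c+\kappa_d\log(\epsilon^{-1})
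\]
evaluations of $f$ and at most
\[
\kappa_s\frac{f(x_0)-\flow}{\epsilon^2}+1
\]
evaluations of its derivatives. The constants are positive and independent of $\epsilon$ and $a$: $\kappa_s$ is given in \eqref{eq:decrease}, and
\[
\bar\kappa_s=\kappa_s\Big(1+\frac{|\log\gamma_2|}{\log\gamma_1}\Big),\qquad
\kappa_c=2+\frac{\log(\kappa^{q-1}/\sigma_{\min})}{\log\gamma_1},\qquad
\kappa_d=\frac{q-2}{\log\gamma_1}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Suppose that $S$ of the iterations $0,\dots,N-1$ are successful. The others leave the iterate unchanged, so summing \eqref{eq:decrease} gives $S\le\kappa_s(f(x_0)-\flow)\epsilon^{-2}$. Each success multiplies $\sigma_k^r$ by at least $\gamma_2$, and each failure multiplies it by at least $\gamma_1$. By Theorem \ref{thm:sigma},
\[
\sigma_{\min}\,\gamma_2^{S}\,\gamma_1^{N-S}\le\sigma_N^r\le\gamma_1\sigma_*=\gamma_1\kappa^{q-1}\epsilon^{2-q}.
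\]
Taking logarithms,
\begin{equation}\label{eq:count}
N+1\le\Big(1+\frac{|\log\gamma_2|}{\log\gamma_1}\Big)S+\kappa_c+\kappa_d\log(\epsilon^{-1}).
\end{equation}
Thus $N$ is bounded, and the algorithm stops. If it stops at iteration $N$, it has evaluated $f$ at most $N+1$ times and the derivatives at most $S+1$ times.
\end{proof}

\begin{remark}\textbf{(Comparison with \cite{CZ})}
The proof works for any step whose model value is at most the minimum of the model on the ray $\{-tg_k:t\ge0\}$. It also avoids the inequality $\|\nabla f(x_k+s_k)\|>\epsilon$ used in \cite[Lemma 3.8]{CZ}, which Step 1 does not guarantee at a rejected trial point. The statement in \cite{CZ} leaves the constants unspecified; the value of $\kappa_d$ in its proof is smaller than ours. The finer decrease estimates for locally convex iterations in \cite[Theorems 4.2 and 4.3]{CZ} are not needed for Theorem \ref{thm:main}, and we do not reprove them.
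\end{remark}

\subsubsection{Strongly Convex Functions}
\label{sec:convex}

For strongly convex $f$, the cost of reaching $f(x_k)-\min f\le\epsilon$ is bounded in \cite{CZ} by $\mathcal O(\epsilon^{-1/p})$ for odd $p$ and by $\mathcal O(\epsilon^{-(p+1)/p})$ for even $p$. Polyak's classical argument \cite{Pol}, applied to \eqref{eq:decrease}, improves both orders.

\begin{corollary}\textbf{(Linear rate)}
Suppose in addition that $\nabla^2f(x)\succeq cI$ for all $x$, where $0<c\le1$. Put $\Delta_k=f(x_k)-\min f$, assume $\Delta_0>0$, and let $\theta=\min\{2c,\,c^2/\Delta_0\}$. Then every successful iteration satisfies
\[
\Delta_{k+1}\le(1-\theta/\kappa_s)\Delta_k .
\]
For $\epsilon\le2c$, an iterate with $\Delta_k\le\epsilon$ is reached in $\mathcal O(1+\log(\epsilon^{-1}))$ evaluations.
\end{corollary}

\begin{proof}
Let iteration $k$ be successful and put $\omega=\sqrt{\theta\Delta_k}$. The $\Delta_j$ are nonincreasing, so $0<\omega\le c\le1$. For $j\le k$, strong convexity gives $\|g_j\|^2\ge2c\Delta_j\ge\omega^2$ and $H_j+\mu_jI\succeq\omega I$. Thus \eqref{eq:facts} holds for $N=k+1$ with $\omega$ in place of $\epsilon$, and hence so does its consequence \eqref{eq:decrease}. This says that $\Delta_k-\Delta_{k+1}\ge\theta\Delta_k/\kappa_s$.

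It follows that $\mathcal O(1+\log(\epsilon^{-1}))$ successes bring $\Delta_k$ below $\epsilon$, and \eqref{eq:count} bounds the total number of evaluations. If the algorithm stops sooner, then $\Delta_k\le\epsilon^2/(2c)\le\epsilon$ already holds.
\end{proof}

\section{An Illustration of the Bound}
\label{sec:example}

Although the proof looks in only one direction, it loses nothing in the order of $\epsilon$. For $\epsilon\le\frac12$, run Algorithm 1 from $x_0=(0,0)$ on
\[
f(u,v)=\cos v-\sin(2\epsilon u).
\]
The assumptions hold with $L=\Lambda_j=2$ and $f(x_0)-\flow=3$, whatever the value of $\epsilon$.

At an iterate $(u,0)$ we have $\lambda_k=-1$, so $\mu_k\ge1$. The model is a convex coercive polynomial. Its minimizer is unique, since a polynomial that is constant on a segment is constant on the whole line. The model is also even in the second coordinate of $s$, so that coordinate of $s_k$ vanishes. All iterates therefore lie on the axis $v=0$.

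From $m_k(s_k;\sigma_k)\le f(x_k)$ we get $D_k\ge\frac12\|s_k\|^2$. A successful iteration then satisfies
\[
\frac\eta2\|s_k\|^2\le\eta D_k<f(x_k)-f(x_{k+1})\le2\epsilon\|s_k\|,
\]
so $\|s_k\|<4\epsilon/\eta$. Stopping requires $|\cos(2\epsilon u)|\le\frac12$, and hence $|u|\ge\pi/(6\epsilon)$. The algorithm thus takes at least $\pi\eta/(24\epsilon^2)$ successful iterations, for every $p\ge3$ and $a\in[0,1]$.

\section{Conclusion}

The bound of Cartis and Zhu follows from one threshold $\sigma_*$, of order $\epsilon^{2-q}$. This much regularization makes the model SoS-convex and the step acceptable, and it still allows a move of order $\epsilon$ along the negative gradient. Each successful iteration therefore lowers $f$ by at least a fixed multiple of $\epsilon^2$. By Section \ref{sec:example}, a better worst-case order would require a change to the algorithm, such as a different treatment of negative curvature.

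\end{document}
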